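# MINIMAX RATES FOR THE INVERSE OF A SPARSE GAUSSIAN COVARIANCE MATRIX: THE PRICE OF ITS ℓ₁-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai and Zhou found the optimal rate for estimating the inverse $\Omega$ of a sparse covariance matrix under the matrix $\ell_1$ norm when $\|\Omega\|_1$ is bounded by a constant $M$. We let $M$ grow and determine its effect up to constants. The data are Gaussian with bounded spectrum, each column of the covariance matrix has at most $c$ nonzero entries, $M$ is at most a power of $c$, and $p\ge n^\nu$ with $\nu>3$.

When $Mc\sqrt{\log p/n}$ is small, we obtain the minimax rate for the largest $\ell_w$ error of a column, for every $1\le w\le2$. At $w=1$ the risk is of order $M^4c^2\log p/n$, so the bound given by the argument of Cai and Zhou cannot be improved. For every $w>1$, their estimator can miss the optimal rate by a power of $c$. When only $c\sqrt{\log p/n}$ is small, we obtain the rates for $w=2$, for single entries and for partial correlations. These rates have three regimes in $M$. The results extend to weak $\ell_q$ balls with $0<q<1$, provided that $\log p\le cn^{q/2}$ and $w+q\ne2$.

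*Key words and phrases:* Inverse covariance matrix, $\ell_1$ norm, minimax lower bound, partial correlation, sparse covariance matrix, thresholding.

## 1. Introduction

A large covariance matrix $\Sigma$ is often assumed to be sparse, while the object needed in regression or classification is its inverse $\Omega$. The inverse is typically dense. Its matrix $\ell_1$ norm can be large even when all of its eigenvalues are close to one.

The usual estimator of $\Omega$ inverts the thresholded sample covariance matrix of Bickel and Levina (2008). Cai and Zhou (2012a, Theorem 6) proved that it is rate optimal under the matrix $\ell_1$ norm when $\|\Omega\|_1\le M$ for a fixed $M$. The spectral norm is treated in Cai and Zhou (2012b). In the discussion of the former paper, Sun and Zhang (2012) raised the estimation of partial correlations, and the rejoinder asked about functionals with nonparametric rates. When $\Omega$ itself is sparse, Cai, Liu and Zhou (2016) found how the risk depends on $M$, and Ren et al. (2015) found the rate for one entry. Fan, Rigollet and Wang (2015) studied sums of powers of the entries of a sparse $\Sigma$.

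Here we return to the model of Cai and Zhou, in which only $\Sigma$ is sparse. We ask how the risk must grow with $M$, and how much can be gained when the loss is weaker than the $\ell_1$ norm.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N_p(0,\Sigma)$ vectors. Write $\|\cdot\|_w$ for the vector $\ell_w$ norm and for the induced matrix norm. For $\rho>1$ and $0\le q<1$, let

$$\mathcal G=\Big\{\Sigma:\ \rho^{-1}I\preceq\Sigma\preceq\rho I,\quad \max_j\#\{i:|\sigma_{ij}|>y\}\le cy^{-q}\ \ \forall y>0,\quad \|\Sigma^{-1}\|_1\le M\Big\}.\tag{1.1}$$

For bounded $M$ this is, up to the value of $\rho$, the Gaussian part of the class (4.1) in Cai and Zhou (2012a). We keep $\rho$ fixed and let $c$ and $M$ depend on $n$. The loss is based on

$$\|A\|_{1\to w}=\max_j\|Ae_j\|_w,$$

which is the matrix $\ell_1$ norm when $w=1$. Put

$$L=\log p,\qquad\lambda=\sqrt{L/n},\qquad s=cn^{q/2},\qquad\kappa=M\sqrt L/s .$$

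Let $h_w(x)=x^{w-1}$ for $x\le1$ and $h_w(x)=(1+\log x)^{w(1-q)/2}$ for $x>1$. Define

$$\phi_w=sL^{(w-q)/2}\big(M\wedge\sqrt L\big)^{(w+q-2)_+}+s^wh_w(\kappa),\qquad \Psi_w=\frac{M^{8/w-4}\,\phi_w^{2/w}}{n}.\tag{1.2}$$

Throughout, $K\ge1$ and $\nu>3$ are fixed, $n$ is sufficiently large, and

$$c\ge8,\qquad2\le M\le c^K,\qquad p\ge n^\nu,\qquad L\le s\ \text{ if }q>0.\tag{1.3}$$

Generic constants may depend on $\rho,q,w,K,\nu$ only. For a small constant $\varepsilon_0=\varepsilon_0(\rho,q)>0$, we use either

$$Mc\lambda^{1-q}\le\varepsilon_0\tag{1.4}$$

or the weaker condition

$$c\lambda^{1-q}\le\varepsilon_0.\tag{1.5}$$

For bounded $M$, both follow from the assumption $c\lambda^{1-q}\to0$ made by Cai and Zhou.

**Theorem 1.** *Let $1\le w\le2$, with $w+q\ne2$ if $q>0$. Under (1.3) and (1.4),*

$$\inf_{\hat\Omega}\sup_{\mathcal G}\mathbb E\|\hat\Omega-\Omega\|_{1\to w}^2\asymp\Psi_w .$$

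*For $w=2$, condition (1.4) can be replaced by (1.5).*

**Theorem 2.** *Assume (1.3) and (1.5). Let $\theta$ be $\omega_{11}$, $\omega_{12}$, or the partial correlation $r_{12}=-\omega_{12}/\sqrt{\omega_{11}\omega_{22}}$. Then*

$$\inf_{\hat\theta}\sup_{\mathcal G}\mathbb E(\hat\theta-\theta)^2\asymp\frac1n+\Psi_2^2,\qquad \inf_{\hat\Omega}\sup_{\mathcal G}\mathbb E\|\hat\Omega-\Omega\|_{1\to\infty}^2\asymp\frac Ln+\Psi_2^2 .$$

At $w=1$ the rate is $\Psi_1\asymp M^4c^2(\log p/n)^{1-q}$. The factor $M^4$ is what the proof of Cai and Zhou gives if one keeps track of $M$, and no estimator can reduce it.

For $w>1$ the rates have a different form. If $q=0$ and $c\ge\log p$, then

$$n\Psi_2\asymp\begin{cases}c\log p,& M\le\sqrt{\log p},\\[2pt] cM\sqrt{\log p},&\sqrt{\log p}\le M\le c/\sqrt{\log p},\\[2pt] c^2\log\big(eM\sqrt{\log p}/c\big),& M\ge c/\sqrt{\log p}.\end{cases}$$

By Theorem 2, a partial correlation can be estimated at rate $n^{-1/2}$ exactly when this quantity is $O(\sqrt n)$. The first regime agrees with the rate of Ren et al. (2015) for sparse precision matrices. We also show that, for $q=0$ and $M=\sqrt c$, the risk of the inverted thresholding estimator exceeds the rate of Theorem 1 by a factor of order at least $c^{1-1/w}$.

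The lower bounds use covariance matrices supported on trees, for which one column of $\Omega$ is spread over about $M^2$ leaves. The leaves are weakly correlated with a hidden set of other variables, and these correlations add up coherently in the inverse. For the upper bounds we estimate products $\Sigma v$ with thresholds that depend on $v$, and then solve $\Sigma v=e_j$ iteratively.

Section 2 gives the lower bounds for column losses and Section 3 the matching estimator. Section 4 treats entries and partial correlations. Section 5 discusses the scope of the results, and Section 6 proves the technical lemmas.

## 2. Minimax Lower Bounds

### 2.1. A least favorable family

Set $b=(1-1/\rho)/8$, $R=\lceil8K\rceil$ and $\delta=(1-3/\nu)/2$. For $\ell=B^R$, with $B\ge1$ an integer, let $A_\ell$ be the adjacency matrix of the following weighted tree. The root has one child, joined to it with weight $b$. This child is the top of a complete $B$-ary tree of depth $R$ with edge weights $b/\sqrt B$. The $\ell$ vertices at the bottom level are called the leaves.

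The family depends on two $R$th powers $\ell,\ell'$, positive integers $d,D$, and a number $t>0$. Put $a=\sqrt{t/n}$ and $m=\lfloor\ell D/(2d)\rfloor$. We require

$$\begin{gathered}\ell,\ell'\le M^2/4,\qquad D\ge2,\qquad d\le D\wedge\lceil\ell/4\rceil,\\ Da^q\le c/4,\qquad Da\sqrt{\ell'}\le b,\qquad\ell+m^2\ell'\le p^{1-\delta}.\end{gathered}\tag{2.1}$$

In particular $m\ge1$ and $m\asymp\ell D/d$. Let $N=\lfloor p/\{2(R+2)m\ell'\}\rfloor$.

Let $\Sigma_0$ be block diagonal. Its first block, the main tree, is $I+A_\ell$, with the root at index 1 and its child at index 2. Next come $m$ groups, each consisting of $N$ copies of $I+A_{\ell'}$. The remaining block is an identity matrix.

We perturb $\Sigma_0$ at random. In each group $i$, independently, choose one copy uniformly and call its root $o_i$. Independently of these choices, for $i=1,\dots,m$ in turn, draw $d$ leaves of the main tree one at a time. Each draw is uniform over the leaves that have been drawn fewer than $D$ times in total and not yet for this $i$. At most $\ell/2+d-1$ leaves are excluded, so

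$$\text{given the past, every leaf has probability at most }4/\ell\text{ at each draw.}\tag{2.2}$$

Let $x_i$ be the indicator vector of the leaves drawn for $i$, and set

$$\Sigma=\Sigma_0+\Delta,\qquad\Delta=a\sum_{i=1}^m\big(x_ie_{o_i}^T+e_{o_i}x_i^T\big).\tag{2.3}$$

Write $\Omega_0=\Sigma_0^{-1}$. Let $\mathbb P_0$ be the law of the sample under $\Sigma_0$, and $\bar{\mathbb P}$ the mixture of its laws under (2.3).

**Lemma 1.** *Under (2.1), $\Sigma_0$ and all the matrices (2.3) belong to $\mathcal G$. Each matrix (2.3) has the following properties.*

*(i) The vector $\Omega_0e_1$ vanishes outside the main tree. For $1\le w\le\infty$, the part of $\Omega e_1$ outside the main tree has $\ell_w$ norm at least*
$$C^{-1}(\ell\ell')^{1/w-1/2}D^{1/w}d^{1-1/w}a .$$

*(ii) Each of $\omega_{11}$, $\omega_{12}$ and $r_{12}$ differs from its value under $\Sigma_0$ by at least $C^{-1}Dda^2$.*

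**Lemma 2.** *Suppose that (2.1) holds and that*

$$\Lambda:=t+d\log\Big\{1+\frac{4d}{\ell}\big(e^{5t}-1\big)\Big\}\le\frac{\delta L}2.\tag{2.4}$$

*Then the total variation distance between $\mathbb P_0$ and $\bar{\mathbb P}$ is at most $1/2$.*

We apply these lemmas through Le Cam's argument. Suppose that a parameter moves by at least $z$ between $\Sigma_0$ and every matrix (2.3). An estimator defines the test that rejects $\Sigma_0$ when the estimate is at least $z/2$ away from the null value. Under Lemma 2, one of the two error probabilities is at least $1/4$. The maximum squared risk is therefore at least $z^2/16$.

### 2.2. The lower bound for one column

**Theorem 3.** *Assume (1.3) and (1.4), and let $1\le w\le2$. Then*
$$\inf_{\hat u}\sup_{\mathcal G}\mathbb E\|\hat u-\Omega e_1\|_w^2\ge C^{-1}\Psi_w .$$
*For $w=2$, condition (1.4) can be replaced by (1.5).*

**Proof.** Assume (1.4) first. Let $\ell=\ell'$ be the largest $R$th power not exceeding $M^2/4$, so that $\ell\asymp M^2$. For a small constant $\epsilon>0$, we shall choose $t\in[\epsilon,L]$ and set

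$$D=\lfloor ca^{-q}/4\rfloor=\lfloor st^{-q/2}/4\rfloor\ge2 .$$

Then $Da\sqrt{\ell'}\le Mc\lambda^{1-q}/8\le b$. Condition (1.4) also gives $Ms\le\sqrt n$, so

$$\ell+m^2\ell'\le CM^6s^2\le Cn^3\le p^{1-\delta}.$$

The separation in Lemma 1(i) is of order

$$M^{4/w-2}\,n^{-1/2}\,\big(st^{(w-q)/2}d^{w-1}\big)^{1/w}.$$

It thus suffices to match each term of $\phi_w$ by $st^{(w-q)/2}d^{w-1}$, subject to (2.4) and $d\le D\wedge\lceil\ell/4\rceil$.

*First term.* Take $t=\epsilon L/d$, where $d=1$ if $w+q\le2$ and $d=\lceil(\ell\wedge L)/4\rceil$ otherwise. In the latter case $q>0$ and $d\le L\le s$. Hence $st^{-q/2}\ge\epsilon^{-q/2}d$, which gives $d\le D$ for small $\epsilon$.

Since $1+4(e^x-1)\le e^{4x}$, we have $\Lambda\le t+20dt\le21\epsilon L$, so (2.4) holds. The value obtained is of order $sL^{(w-q)/2}d^{(w+q-2)/2}$, as required.

*Second term.* If $w=1$, this term is dominated by the first, because $\log\kappa\le CL$. If $w>1$ and $\ell<L$, then $M\le C\sqrt L$ and

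$$s^wh_w(\kappa)\le Cs(M\sqrt L)^{w-1}\le CsL^{(w-q)/2}M^{w+q-2},$$

so it is again dominated. We may therefore assume $\ell\ge L$.

If $\kappa\le1$, take $t=\epsilon$ and $d=\lceil\sqrt{\ell L}/4\rceil$. Then $d\le\lceil\ell/4\rceil$ and $d\le\lceil s/8\rceil\le D$. Moreover

$$\Lambda\le t+4(d^2/\ell)(e^{5t}-1)\le C\epsilon L .$$

The value obtained is of order $s(M\sqrt L)^{w-1}=s^wh_w(\kappa)$.

If $\kappa>1$, take $t=\epsilon(1+\log\kappa)$ and $d=D\wedge\lceil\ell/4\rceil$. Since $\ell\ge\sqrt{\ell L}\asymp s\kappa$, we have $d\asymp D$. With constants not depending on $\epsilon$,

$$\Lambda\le t+20(D^2/\ell)\,te^{5t}\le t+CL\kappa^{-2}t^{1-q}e^{5t}\le C\epsilon^{1-q}L .$$

The value obtained is of order $s^wt^{w(1-q)/2}\asymp s^wh_w(\kappa)$. This proves the first assertion.

Now let $w=2$ and assume only (1.5), which gives $s\le\sqrt n$. Replacing $M$ by $M\wedge s^{3/2}$ shrinks $\mathcal G$ and, by (1.3), preserves the order of $\phi_2$. We use the choices above with $\ell'=1$, so that $Da\le b$ follows from (1.5).

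The squared separation is now of order $Dda^2$, which does not involve $\ell$ or $\ell'$. For the first term we may therefore take $\ell=1$ if $q=0$, and the largest $R$th power not exceeding $(M^2/4)\wedge L$ if $q>0$. In the three cases above, $m$ is then at most $Cs$, $Cs^2$ and $Cs^3$, respectively. Thus $\ell+m^2\le Cn^3$, and the rest of the proof is unchanged. ∎

### 2.3. The inverted thresholding estimator

Let $\hat\Sigma$ be the sample covariance matrix thresholded at $\gamma\lambda$. We assume that, with probability at least $1/2$, all sample covariances have error less than $3\gamma\lambda/4$. This holds for the constant $\gamma$ of Cai and Zhou (2012a). Their estimator $\hat\Omega^{\rm th}$ is $\hat\Sigma^{-1}$, replaced by $I$ when the inverse does not exist or has too large a norm.

**Theorem 4.** *Let $q=0$ and $1\le w\le2$, and assume (1.3) and (1.4). Then*

$$\sup_{\mathcal G}\mathbb E\|\hat\Omega^{\rm th}-\Omega\|_{1\to w}^2\ge C^{-1}M^{8/w-4}\,c^{2/w}(M^2\wedge c)^{2-2/w}\,\frac Ln .$$

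*For $M=\sqrt c$, the right side is at least $C^{-1}c^{1-1/w}\Psi_w$.*

**Proof.** Take $\ell=\ell'\asymp M^2$ as above, $D=\lfloor c/4\rfloor$, $d=D\wedge\lceil\ell/4\rceil$, and $a=\min(1,\gamma/4)\lambda$. Then (2.1) holds. Fix any matrix (2.3).

With probability at least $1/2$, thresholding removes every entry between the main tree and its complement. The vector $\hat\Omega^{\rm th}e_1$ then vanishes outside the main tree, and Lemma 1(i) gives the first bound. The second follows because $\phi_w\le Cc^{(w+1)/2}L^{w/2}$ when $M=\sqrt c$. ∎

## 3. Optimal Estimation of the Columns

### 3.1. Estimating a product $\Sigma v$

Each coordinate of $\Sigma v$ is a linear functional of a sparse column of $\Sigma$. In the Gaussian sequence model, Collier et al. (2018) estimated the sum of a sparse vector by thresholding combined with the selection rule of Lepski (1991). Xie and Huang (2025) treated unequal loadings. We borrow this strategy. In our setting the noise is correlated, and the errors of all $p$ functionals must be bounded together.

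Let $S$ be the average of $\mathbf X_l\mathbf X_l^T$ over $n'$ observations, and fix $v$ with $\|v\|_2\le1$. Write $\eta(y;\tau)=\operatorname{sign}(y)(|y|-\tau)_+$. For $0\le k\le\bar k=\lceil2\log_2p\rceil$, put

$$\alpha_k=2^k\sqrt L,\qquad\epsilon_k=(\rho^4+10)L/\alpha_k .$$

With $\Gamma=7\rho^4$, define $\tau_{i0}=0$ and

$$\tau_{ik}=\Gamma\min\big\{\sqrt L,\ \max(\alpha_k|v_i|,\sqrt k)\big\},\qquad k\ge1.\tag{3.1}$$

Set

$$T_{jk}=\sum_iv_i\,\eta\big(\sqrt{n'}S_{ij};\tau_{ik}\big).$$

Let $\hat k_j$ be the largest $k\le\bar k$ such that $|T_{jk}-T_{jl}|\le4\epsilon_l$ for all $l\le k$. The estimator $T(v)$ has coordinates $T_{j\hat k_j}/\sqrt{n'}$.

**Lemma 3.** *Let $\Sigma\in\mathcal G$, $\|v\|_2\le1$, $\|v\|_1\le M$ and $C_1L\le n'\le n$, where $C_1$ is a large absolute constant. With probability at least $1-p^{-6}$, for each $w$ allowed in Theorem 1,*

$$\|T(v)-\Sigma v\|_w\le C\,M^{2/w-1}\phi_w^{1/w}/\sqrt{n'} .$$

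### 3.2. Solving for the inverse

From the first quarter of the sample, compute $\tilde\Sigma$ by soft thresholding the sample second moments at $C_2\lambda$, for a large $C_2=C_2(\rho)$. Let $P=\tilde\Sigma^{-1}$, or $P=I$ if $\tilde\Sigma$ is singular.

Put $J=\lceil\log_2(1/\lambda)\rceil$. From the second quarter, take disjoint batches of sizes

$$n_k=\lfloor n/\{8(J-k+1)^2\}\rfloor,\qquad1\le k\le J.$$

Under (1.5), $n_k\ge C_1L$. Let $T^{(k)}$ be the estimator of Section 3.1 computed from batch $k$.

Let $\Pi_1$ and $\Pi_2$ be the Euclidean projections onto $\{\|v\|_1\le M\}$ and $\{\|v\|_2\le2\rho\}$. For each $j$, start from $v_0=0$ and iterate

$$y_k=v_{k-1}-P\Big\{2\rho\,T^{(k)}\Big(\frac{v_{k-1}}{2\rho}\Big)-e_j\Big\},\qquad v_k=\Pi_2\Pi_1y_k.\tag{3.2}$$

Let $\hat U$ be the matrix whose $j$th column is $\hat u_j=v_J$. It is computable in polynomial time. It uses $\rho$ and $M$, but not $q$, $c$ or $w$.

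**Theorem 5.** *Under the conditions of Theorem 1, uniformly over $\mathcal G$, the bound $\|\hat U-\Omega\|_{1\to w}^2\le C\Psi_w$ holds with probability at least $1-2p^{-4}$, and also in expectation.*

**Proof.** Integrating the counting bound in (1.1) gives

$$\sum_i\min(|\sigma_{ij}|,y)\le\frac{cy^{1-q}}{1-q}.\tag{3.3}$$

By Bernstein's inequality, with probability at least $1-p^{-6}$ all the sample moments used for $\tilde\Sigma$ have error at most $C_2\lambda$. Then $|\tilde\sigma_{ij}-\sigma_{ij}|\le\min(|\sigma_{ij}|,2C_2\lambda)$. By symmetry and (3.3),

$$\|\tilde\Sigma-\Sigma\|_w\le\|\tilde\Sigma-\Sigma\|_1\le Cc\lambda^{1-q}.\tag{3.4}$$

The vector $v_{k-1}$ is independent of batch $k$, so Lemma 3 applies conditionally on it. We work on the event that (3.4) and all $pJ$ applications of the lemma hold. Its probability is at least $1-2p^{-4}$. With $u=\Omega e_j$, we have

$$y_k-u=P(\tilde\Sigma-\Sigma)(v_{k-1}-u)-P\xi_k,\qquad\|\xi_k\|_w\le C(J-k+1)\frac{M^{2/w-1}\phi_w^{1/w}}{\sqrt n}.\tag{3.5}$$

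Consider $w=2$ under (1.5). Then $\|P\|_2\le2\rho$ and $\|P(\tilde\Sigma-\Sigma)\|_2\le1/4$. Both projections fix $u$ and are Euclidean contractions, so

$$\|v_k-u\|_2\le\|y_k-u\|_2\le\tfrac14\|v_{k-1}-u\|_2+C(J-k+1)\sqrt{\Psi_2}.\tag{3.6}$$

Next assume (1.4). Then $\Psi_2\le CMc\lambda^{2-q}\le C\varepsilon_0\lambda$, and $J^2\lambda$ is bounded. The last term of (3.6) is therefore at most $\rho/2$. By induction $\|y_k-u\|_2\le\rho$ for all $k$, so $\Pi_2$ leaves $\Pi_1y_k$ unchanged.

The map $\Pi_1$ is continuous and piecewise affine. On each full-dimensional piece its Jacobian is either $I$ or $I_F-\varsigma\varsigma^T/|F|$, where $F$ is the support of the image and $\varsigma$ is its sign vector. Hence $\Pi_1$ is 2-Lipschitz in every $\ell_w$ norm.

By (1.4) and (3.4), $\|P\|_1\le2M$. The Riesz–Thorin theorem gives $\|P\|_w\le2\rho M^{2/w-1}$, and so $\|P(\tilde\Sigma-\Sigma)\|_w\le1/4$. It follows from (3.5) that

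$$\|v_k-u\|_w\le\tfrac12\|v_{k-1}-u\|_w+C(J-k+1)\sqrt{\Psi_w}.\tag{3.7}$$

Iterating (3.6) or (3.7), and using $\|u\|_w\le\rho M^{2/w-1}$, we obtain

$$\|v_J-u\|_w\le2^{-J}\rho M^{2/w-1}+C\sqrt{\Psi_w}\sum_{i\ge1}i2^{1-i}\le C\sqrt{\Psi_w}.$$

The last step uses $2^{-J}\le\lambda\le\phi_w^{1/w}/\sqrt n$. Off the event the squared loss is at most $9\rho^2p$, which contributes a negligible amount to the expectation. ∎

Theorems 3 and 5 prove Theorem 1.

## 4. Estimation of Entries and Partial Correlations

**Proof of Theorem 2.**

*(I) Upper bounds.* Let $S$ be the second moment matrix of the unused half of the sample. As in Janková and van de Geer (2017), define

$$\hat\Omega=\hat U+\hat U^T-\hat U^TS\hat U .$$

Expanding the product gives

$$\hat\omega_{ij}-\omega_{ij}=-(\hat u_i-\Omega e_i)^T\Sigma(\hat u_j-\Omega e_j)-\hat u_i^T(S-\Sigma)\hat u_j .$$

Uniformly in $i$ and $j$, the first term is $O(\Psi_2)$ on the event of Theorem 5 and is bounded off it.

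Given $\hat U$, the second term is an average of independent centered variables. Their subexponential norms are bounded, since $\|\hat u_i\|_2\le2\rho$. This term therefore has second moment $O(1/n)$. By Bernstein's inequality, its maximum over $i,j$ has second moment $O(L/n)$.

To estimate $r_{12}$, truncate $\hat\omega_{11}$ and $\hat\omega_{22}$ to $[1/\rho,\rho]$ and $\hat\omega_{12}$ to $[-\rho,\rho]$. On this set $r_{12}$ is a Lipschitz function of the three entries, so the same bound holds.

*(II) Lower bounds.* The proof of Theorem 3 for $w=2$ gives parameters that satisfy (2.1) and (2.4) with $Dda^2\ge C^{-1}\Psi_2$. Lemmas 1(ii) and 2 yield the term $\Psi_2^2$ in both assertions.

The term $L/n$ follows from Lemma 2 and Lemma 1(i) with $w=\infty$, on taking $\ell=\ell'=d=1$, $D=2$ and $t=\epsilon L$.

For the term $1/n$, compare $I$ with $I+n^{-1/2}(e_1e_1^T+e_1e_2^T+e_2e_1^T)$. Both matrices lie in $\mathcal G$, the two sample laws have bounded Kullback–Leibler divergence, and each functional changes by order $n^{-1/2}$. ∎

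## 5. Discussion

Theorem 6 of Cai and Zhou (2012a) treats the bound on $\|\Omega\|_1$ as a constant. Under (1.3) and (1.4), the true cost of this bound for their loss is $M^4$, even though the spectrum stays bounded. The bound also affects the Euclidean error of one column and the error of one entry, although $M$ does not appear in the spectral norm rate.

The construction explains why thresholding is optimal for $w=1$ and can fail for $w>1$. The separation in Lemma 1(i) contains the factor $d^{1-1/w}$, where $d$ is the number of leaves correlated with each hidden variable. For $w=1$ nothing is gained from $d>1$, and covariances of size $\sqrt{\log p/n}$ are least favorable. For $w>1$ a large $d$ increases the error, but many covariances of that size can be detected jointly. Entrywise thresholding discards them, while the thresholds (3.1) make use of them.

Several cases remain open.

- When $q>0$ and $w+q=2$, Theorem 3 still holds, but our upper bound has an extra factor $\log\log p$ in the first term of $\phi_w$.
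- We have not determined the rate for $2<w<\infty$, or for $w<2$ when (1.4) fails.
- The lower bounds use $\nu>3$ to hide the perturbation and $M\le c^K$ to keep the trees shallow. We make no claim of optimality without these conditions.
- The lower bounds apply to any subgaussian class that contains our Gaussian one, but the proof of Lemma 3 uses normality.

## 6. Proofs of Technical Lemmas

**Proof of Lemma 1.** All branching numbers satisfy $B\le M^{2/R}\le c^{1/4}\le c/4$. In each column, the $q$th powers of the nonzero entries therefore sum to at most $2+c/4+Da^q\le c$. This implies the counting condition in (1.1).

In a tree with $\ell$ leaves, let $f_0,\dots,f_{R+1}$ be the indicators of the levels, normalized in $\ell_2$. With $f_{-1}=f_{R+2}=0$,

$$A_\ell f_r=b(f_{r-1}+f_{r+1}).$$

Let $\chi$ equal $\sqrt\ell\sum_rf_r$ on the main tree, the analogous vector with $\ell'$ on each copy, and 1 elsewhere. Then $1\le\chi\le M/2$ coordinatewise, $\chi=1$ on all leaves, and $(\Sigma_0-I)\chi\le2b\chi$.

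At a leaf of the main tree, $\Delta\chi$ is at most $Da\sqrt{\ell'}\le b$. At $o_i$ it equals $da\le b$. Thus the nonnegative symmetric matrix $\Sigma-I$ satisfies $(\Sigma-I)\chi\le3b\chi$.

The Schur test gives $\|\Sigma-I\|_2\le3b$, so the spectrum lies in $[1/\rho,\rho]$. The Neumann series gives

$$\sum_j|\omega_{ij}|\le\frac{\chi_i}{1-3b}\le2\chi_i\le M .$$

The same bounds hold for $\Sigma_0$. Hence all the matrices belong to $\mathcal G$.

Let $H=(I+A_\ell)^{-1}$, and let $W$ be the matrix $(|H_{ij}|)$ restricted to the leaves. The last display shows that $\|W\|_1\le2$.

Put $g=He_1$. On the span of the $f_r$, the matrix $I+A_\ell$ is tridiagonal, with diagonal entries 1 and off-diagonal entries $b$. Its determinant is at most 1 by Hadamard's inequality. By Cramer's rule, $g$ is constant on the leaves, with absolute value at least $b^{R+1}/\sqrt\ell$.

The corresponding vector $g'$ for a copy therefore satisfies $\|g'\|_w\ge b^{R+1}\ell'^{\,1/w-1/2}$. Its value $\omega_*$ at the root lies in $[1,4/3]$.

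Let $X=(x_1,\dots,x_m)$, $u=\Omega e_1$ and $z=X^Tu$. The equation $\Sigma u=e_1$ shows that $u=-az_ig'$ on the copy rooted at $o_i$. On the main tree it then gives $u=g+\omega_*a^2HXz$. Hence

$$X^Tg=(I-\omega_*a^2X^THX)z .$$

The symmetric matrix $\omega_*a^2X^THX$ has $\ell_1$ norm at most $2\omega_*a^2dD\le1$. It follows that

$$\|z\|_w\ge\tfrac12\|X^Tg\|_w\ge\tfrac12b^{R+1}m^{1/w}d/\sqrt\ell .$$

The part of $u$ outside the main tree has norm $a\|z\|_w\|g'\|_w$. Since $m\asymp\ell D/d$, this proves (i).

By the Schur complement formula,

$$\omega_{11}=e_1^T(H^{-1}-\omega_*a^2XX^T)^{-1}e_1\ge H_{11}+\omega_*a^2\|X^Tg\|_2^2\ge H_{11}+C^{-1}Dda^2 .$$

For every matrix in the family, including $\Sigma_0$, the first row of $\Sigma\Omega=I$ gives $\omega_{11}+b\omega_{12}=1$ and $\omega_{12}+b\omega_{22}=0$. Therefore

$$\omega_{12}=(1-\omega_{11})/b,\qquad r_{12}=\sqrt{1-1/\omega_{11}} .$$

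Both functions have derivatives bounded away from zero for $1<\omega_{11}\le2$. This proves (ii). ∎

**Proof of Lemma 2.** Let $\Sigma$ and $\Sigma'$ be independent draws from (2.3), with sample densities $f$ and $f'$. Let $f_*$ be the density of $\mathbb P_0$. Since $\Sigma,\Sigma'\prec2\Sigma_0$, Gaussian integration gives

$$\int\frac{ff'}{f_*}=\det(I-\Omega_0\Delta\Omega_0\Delta')^{-n/2}.$$

This is Lemma 2 of Cai and Zhou (2012a) after a linear change of variables.

The matrix $\Omega_0\Delta\Omega_0\Delta'$ has one block on the main tree and one on its complement, and the two blocks contribute equal determinants. Distinct copies are not linked by $\Omega_0$. With $\mathcal I=\{i:o_i=o_i'\}$, we obtain

$$\int\frac{ff'}{f_*}=\det(I-G)^{-n},\qquad G=\omega_*a^2\big(x_i'^THx_k\big)_{i,k\in\mathcal I}.$$

We have $\|G\|_2\le2a^2dD\le1/2$. Expanding the logarithm and using $|\operatorname{tr}G^r|\le\|G\|_F^2\|G\|_2^{r-2}$ for $r\ge2$ gives

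$$-n\log\det(I-G)\le n\operatorname{tr}G+n\|G\|_F^2\le\sum_{k\in\mathcal I}Z_k,$$

where

$$Z_k=2t\,x_k'^TWx_k+t\,x_k^TQx_k,\qquad Q=2a^2WX'X'^TW .$$

The matrix $Q$ is symmetric and nonnegative, with $\|Q\|_1\le8a^2dD\le1/8$. Each row of $X'$ has Euclidean norm at most $\sqrt D$, so $Q_{ii}\le8a^2D$.

Condition on $\Sigma'$ and $\mathcal I$, and reveal the leaves of $\Sigma$ in the order in which they were drawn. The diagonal of $Q$ contributes at most $8ta^2dD\le t$ to $Z_k$. Apart from this, drawing leaf $i$ for $x_k$ adds $ty_i$ to $Z_k$, where

$$y=2Wx_k'+2Qx_k^-$$

and $x_k^-$ indicates the leaves already drawn for $k$.

The vector $y$ is determined by the past, with $0\le y_i\le5$ and $\sum_iy_i\le5d$. By (2.2) and convexity, the conditional expectation of $e^{ty_i}$ at this draw is at most

$$1+\frac4\ell\sum_i(e^{ty_i}-1)\le1+\frac{4d}\ell(e^{5t}-1).$$

Thus each $k\in\mathcal I$ contributes a factor at most $e^\Lambda$.

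The set $\mathcal I$ is independent of the leaves, and $|\mathcal I|$ is binomial with parameters $m$ and $1/N$. Consequently

$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le\mathbb Ee^{\Lambda|\mathcal I|}\le\exp(me^\Lambda/N)\le\exp(Cp^{-\delta/2}),$$

by (2.1) and (2.4). The right side tends to 1, which proves the lemma. ∎

**Proof of Lemma 3.** We use a special case of Theorem 1(i) of Chen, Dafnis and Paouris (2015). If $z\sim N(0,V)$ and $V\preceq r\operatorname{diag}(V)$, then for nonnegative measurable functions $F_i$,

$$\mathbb E\prod_iF_i(z_i)\le\prod_i\{\mathbb EF_i(z_i)^r\}^{1/r}.\tag{6.1}$$

We also use a scalar bound. If $Z$ is centered normal with variance at most $\sigma^2$, and $\tau\ge\sigma^2|x|$, then

$$\mathbb Ee^{x\eta(Z;\tau)}\le1+2\int_0^\infty(\cosh xy-1)\varphi_\sigma(y+\tau)\,dy\le1+\tfrac12\sigma^2x^2e^{-\tau^2/(2\sigma^2)}.\tag{6.2}$$

Here $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. The second inequality follows from $\cosh xy-1\le\frac12x^2y^2e^{|x|y}$ and $\varphi_\sigma(y+\tau)=\varphi_\sigma(y)e^{-\tau y/\sigma^2-\tau^2/(2\sigma^2)}$.

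*Step 1: the noise.* By chi-square concentration, with probability at least $1-p^{-7}$,

$$|S_{jj}/\sigma_{jj}-1|\le C\sqrt{L/n'}\le1/2\quad\text{for all }j.\tag{6.3}$$

Fix $j$, condition on the observations of variable $j$, and suppose that (6.3) holds for this $j$. Regression on variable $j$ gives

$$\sqrt{n'}S_{ij}=\vartheta_i+z_i,\qquad\vartheta_i=\sqrt{n'}\,\sigma_{ij}S_{jj}/\sigma_{jj}.$$

Here $z_j=0$. The other coordinates of $z$ are centered Gaussian, with covariance $V$ equal to $S_{jj}$ times the conditional covariance of the other variables. The latter has spectrum in $[1/\rho,\rho]$. Hence $V\preceq\rho^2\operatorname{diag}(V)$ and $V\preceq2\rho^2I$.

For $k\ge1$, let $\tau'_{ik}=\Gamma\max(\alpha_k|v_i|,\sqrt k)$, and let $\tau'_{i0}=0$. Apply (6.1) with $r=\rho^2$, and (6.2) with $\sigma^2=2\rho^2$ and $x=\pm\rho^2\alpha_kv_i$. For $k\ge1$ this gives

$$\log\mathbb E\exp\Big\{\pm\alpha_k\sum_iv_i\eta(z_i;\tau'_{ik})\Big\}\le\rho^4\alpha_k^2e^{-12k}\le\rho^4L .$$

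The bound $\rho^4L$ also holds for $k=0$, where the sum is Gaussian.

Except with probability $2p^{-11}$, we have $\max_i|z_i|\le\Gamma\sqrt L$, and then $\eta(z_i;\tau_{ik})=\eta(z_i;\tau'_{ik})$. Markov's inequality and a union bound now show that, with probability at least $1-p^{-6}$, (6.3) holds and

$$\Big|\sum_iv_i\eta(z_i;\tau_{ik})\Big|\le\epsilon_k\quad\text{for all }j\text{ and }k.$$

The rest of the proof is deterministic.

*Step 2: the selection rule.* Put $\gamma_{ij}=\sqrt{n'}|\sigma_{ij}|$. Then

$$\#\{j:\gamma_{ij}>y\}\le sy^{-q}.\tag{6.4}$$

The map $y\mapsto y-\eta(y;\tau)$ is 1-Lipschitz and bounded by $\tau$. Therefore

$$|T_{jk}-v^T\vartheta|\le\epsilon_k+\beta_{jk},\qquad\beta_{jk}=2\sum_i|v_i|\min(\gamma_{ij},\tau_{ik}).$$

Let $k_j$ be the first $k\le\bar k$ with $\beta_{jk}>\epsilon_k$, and set $k_j=\bar k+1$ if there is none. Since $\beta_{j0}=0$, we have $k_j\ge1$. For $l<k_j$ the error of $T_{jl}$ is at most $2\epsilon_l$. Hence $\hat k_j\ge k_j-1$ and

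$$|T_{j\hat k_j}-v^T\vartheta|\le6\epsilon_{k_j-1}\le C\mu_j,\qquad\mu_j:=2^{-k_j}\sqrt L.\tag{6.5}$$

Note that $v^T\vartheta=\sqrt{n'}(\Sigma v)_jS_{jj}/\sigma_{jj}$. By (3.3), $\|\Sigma\|_1\le Cc$, and interpolation gives $\|\Sigma v\|_w^w\le C(cM)^{2-w}$. By (6.3), the factors $S_{jj}/\sigma_{jj}$ thus contribute at most

$$CL^{w/2}(cM)^{2-w}\le CM^{2-w}\phi_w$$

to the $w$th power of $\sqrt{n'}\|T(v)-\Sigma v\|_w$. In view of (6.5), it remains to prove

$$\sum_j\mu_j^w\le CM^{2-w}\phi_w.\tag{6.6}$$

Indices with $k_j=\bar k+1$ have $\mu_j\le\sqrt L/p^2$ and are negligible. For the others, put $y_{ij}=\alpha_{k_j}|v_i|=L|v_i|/\mu_j$. The inequality $\epsilon_{k_j}<\beta_{jk_j}$ implies $\mu_j\le C\max(U_j,V_j)$, where

$$U_j=\sum_{i:\,y_{ij}\ge1}|v_i|\min(\gamma_{ij},y_{ij},\sqrt L),\qquad V_j=\sum_i|v_i|\min(\gamma_{ij},\sqrt{k_j}).$$

We treat separately the indices for which each of these is the maximum. We shall use Hölder's inequality in the form $\sum_i|v_i|^r\le M^{2-r}$ for $1\le r\le2$.

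*Step 3: indices with $U_j\ge V_j$.* Let $\zeta_i=\max(1,\sqrt L|v_i|)\in[1,\sqrt L]$. Every term of $U_j$ has $y_{ij}\ge\zeta_i$, so

$$\mu_j^w\le C\mu_j^{w-1}U_j\le CL^{w-1}\sum_i|v_i|^wF_{\zeta_i}(\gamma_{ij}),$$

where

$$F_\zeta(\gamma)=\sup_{y\ge\zeta}y^{1-w}\min(\gamma,y,\sqrt L)=\begin{cases}\zeta^{1-w}\gamma,&\gamma\le\zeta,\\(\gamma\wedge\sqrt L)^{2-w},&\gamma>\zeta.\end{cases}$$

Integrating $F_\zeta'$ against (6.4) gives

$$\sum_jF_\zeta(\gamma_{ij})\le\frac{s\zeta^{2-w-q}}{1-q}+(2-w)s\int_\zeta^{\sqrt L}y^{1-w-q}\,dy .$$

If $w+q<2$ or $(w,q)=(2,0)$, the right side is at most $CsL^{(2-w-q)/2}$. These indices then contribute at most $CM^{2-w}sL^{(w-q)/2}$ to (6.6).

If $w+q>2$, the right side is at most $Cs\zeta^{2-w-q}$. Using each of the bounds $\zeta_i\ge1$ and $\zeta_i\ge\sqrt L|v_i|$, the contribution is at most

$$Cs\min\{L^{w-1}M^{2-w},\ L^{(w-q)/2}M^q\}.$$

In both cases the bound is $CM^{2-w}$ times the first term of $\phi_w$.

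*Step 4: indices with $U_j<V_j$.* Let $G_k$ be the symmetric matrix with entries $\min(\gamma_{ij},\sqrt k)$. By (6.4),

$$\|G_k\|_w\le\|G_k\|_1\le Csk^{(1-q)/2}.$$

Also $V_j=(G_{k_j}|v|)_j$, where $|v|$ is the vector of absolute values. For any integer $k_0\ge0$, the indices with $k_j\le k_0$ contribute at most

$$C\big\|G_{k_0}|v|\big\|_w^w\le CM^{2-w}s^wk_0^{w(1-q)/2}.\tag{6.7}$$

If $w=1$, take $k_0=\bar k$. This covers all the remaining indices and gives $CMsL^{(1-q)/2}\le CM\phi_1$.

If $w>1$, use $\mu_j^w\le C\mu_j^{w-1}V_j$ for the indices with $k_j>k_0$. They contribute at most

$$C\sum_{k>k_0}(2^{-k}\sqrt L)^{w-1}s\sqrt k\,M\le CM^{2-w}s^w\kappa^{w-1}2^{-k_0(w-1)/2}.\tag{6.8}$$

Choose $k_0=0$ if $\kappa\le1$, and $k_0=\lceil2\log_2\kappa\rceil$ otherwise. Then (6.7) and (6.8) are both at most $CM^{2-w}s^wh_w(\kappa)$. This proves (6.6) and the lemma. ∎
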